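# ON THE ORACLE COMPLEXITY OF LOCAL SMOOTHING FOR NONSMOOTH NONCONVEX STOCHASTIC OPTIMIZATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Smoothing stochastic gradient and quasi-Newton methods replace a Lipschitz, possibly nonconvex, objective on $\mathbb R^n$ by its average over a ball of radius $\varepsilon$. We ask how many samples are needed to bring the gradient of this average below a tolerance $\tau\le C$. Here $C$ bounds the root mean square Lipschitz constant of the samples, and $\Delta$ bounds the initial gap of the average. We obtain three results. (i) With stochastic gradients, the complexity is $\Theta(\sqrt n\,C^2\Delta/(\varepsilon\tau^3))$, provided that $T=\sqrt n\Delta/(\varepsilon\tau)$, $n/\ln^2T$ and $C/(\tau\ln^3T)$ exceed an absolute constant. (ii) Under these conditions, the lower bound holds for all randomized methods, with sample derivatives of every order, and for every fixed smoothing distribution of second moment at most $\varepsilon^2$. (iii) With function values only, the classical two-point scheme needs $\mathscr O(nC^3\Delta/(\varepsilon\tau^4))$ samples, whereas earlier bounds grow as $n^{3/2}$. Under analogous conditions, this is optimal to within a factor $\mathscr O(C/\tau)$.

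## 1 INTRODUCTION

We study the stochastic optimization problem

$$\min_{x\in\mathbb R^n} f(x):=\mathsf E[F(x,\xi)],\tag{SO}$$

where $F(\cdot,\xi)$ is Lipschitz continuous, but need not be convex or have a Lipschitz gradient. A standard approach is to work with the Steklov average $f_\varepsilon(x)=\mathsf E[f(x+z)]$, where $z$ is uniform on a ball of radius $\varepsilon$. Yousefian, Nedić, and Shanbhag (2017) combined this approach with a variable metric in the scheme

$$x_{k+1}:=x_k-\gamma_kH_k\nabla F(x_k+z_k,\xi_k).\tag{S-SQN}$$

Without convexity, they proved that $\liminf_k\|\nabla f_\varepsilon(x_k)\|=0$ almost surely. The corresponding computational task is to

$$\text{find }x\text{ such that }\|\nabla f_\varepsilon(x)\|\le\tau.\tag{SP}$$

Let $C$ bound the size of the sample gradients and $\Delta$ the initial gap of $f_\varepsilon$. The Lipschitz constant of $\nabla f_\varepsilon$ can be of order $\sqrt nC/\varepsilon$. Summing Lemma 4(b) of that paper shows that (S-SQN) solves (SP) with $\mathscr O(\sqrt nC^3\Delta/(\varepsilon\tau^4))$ samples when the matrices $H_k$ are well conditioned.

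Stationarity of a smoothed objective is also the target of many gradient-free methods (Nesterov and Spokoiny 2017; Marrinan, Shanbhag, and Yousefian 2024). Using function values, Lin, Zheng, and Jordan (2022) solve (SP) with $\mathscr O(n^{3/2}C^3\Delta/(\varepsilon\tau^4))$ samples. Chen, Xu, and Luo (2023) reduce the leading term to $\mathscr O(n^{3/2}C^2\Delta/(\varepsilon\tau^3))$.

Better bounds are known for the weaker criterion of Goldstein stationarity, which asks only that *some* average of gradients within distance $\varepsilon$ be small. For that criterion, the leading term is $\mathscr O(C^2\Delta/(\varepsilon\tau^3))$ with gradients (Cutkosky, Mehta, and Orabona 2023), and $n$ times this with function values (Kornowski and Shamir 2024). Lower bounds appear in Cutkosky, Mehta, and Orabona (2023) and Kornowski (2026). These methods choose the averaging distribution adaptively, so their guarantees do not extend to (SP). Kornowski and Shamir (2022) showed that efficient black-box smoothing entails a smoothness constant of order nearly $\sqrt n$. Their result does not bound the cost of optimizing the smoothed function.

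**Motivation and summary of contributions:** All bounds for (SP) known to us carry an extra factor of at least $\sqrt n$ relative to the Goldstein bounds. One may hope to remove it through curvature information, a different smoothing distribution, or a better analysis. We show that the factor is unavoidable with gradients, but that with function values the dependence on $n$ is only linear.

(i) We give a variance-reduced form of (S-SQN) that solves (SP) with $\mathscr O(\sqrt nC^2\Delta/(\varepsilon\tau^3)+C^2/\tau^2)$ gradient samples, for any uniformly well-conditioned matrices $H_k$ (Theorem 1).

(ii) We prove a lower bound that matches this up to an absolute constant (Theorem 3). It holds when $T=\sqrt n\Delta/(\varepsilon\tau)$, $n/\ln^2T$ and $C/(\tau\ln^3T)$ exceed an absolute constant. It covers all randomized methods that see values and derivatives of every order at two points per sample, and every fixed distribution of $z$ with $\mathsf E\|z\|^2\le\varepsilon^2$. In this range, no Hessian approximation and no other such distribution improves the worst case.

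(iii) We show that the unmodified two-point scheme solves (SP) with $\mathscr O(nC^3\Delta/(\varepsilon\tau^4))$ samples, and so do its well-conditioned quasi-Newton variants (Theorem 2). This improves the bound of Lin, Zheng, and Jordan (2022) by $\sqrt n$, and improves that of Chen, Xu, and Luo (2023) when $n\gg C^2/\tau^2$. Under conditions analogous to those in (ii), every method based on function values needs $\Omega(nC^2\Delta/(\varepsilon\tau^3))$ samples (Theorem 4).

Theorems 2 and 3 are the main results. Theorem 2 rests on the observation that $\sqrt nC/\varepsilon$ bounds the *Frobenius* norm of $\nabla^2f_\varepsilon$. The curvature along a random line is therefore only of order $C/\varepsilon$. That the trace of the Hessian can replace the dimension in gradient-free methods is known for smooth problems (Yue et al. 2023).

Theorem 3 uses a hidden path, as in Vavasis (1993), and randomly withheld information, as in Arjevani et al. (2023). The usual chain functions (Carmon et al. 2020) are not sufficient here. A chain with $T$ links occupies $T$ dimensions and has Lipschitz constant of order $\tau\sqrt T$. Together, these restrictions force $\Delta=\mathscr O(C\varepsilon)$. We construct a chain that works like a binary counter. It occupies $\mathscr O(\ln^2T)$ dimensions and has Lipschitz constant $\mathscr O(\tau\ln^3T)$.

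Section 2 describes the schemes and the properties of $f_\varepsilon$ that they use. Section 3 derives their rates, Section 4 proves the lower bounds, and Section 5 concludes.

**Notation:** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|v\|_H^2=v^THv$. The closed ball with center $x$ and radius $r$ is $B(x,r)$, and $V_n$ is the volume of the unit ball of $\mathbb R^n$. The derivative in direction $v$ is $\partial_v$. The letter $c$ denotes positive absolute constants that may change between occurrences. Throughout, $n\ge2$ and $0<\tau\le C$.

## 2 ALGORITHM OUTLINE

Both schemes have the form $x_{k+1}=x_k-\gamma H_kv_k$, where $v_k$ estimates $\nabla f_\varepsilon(x_k)$. Let $\mathscr F_k$ denote the history before $v_k$ is sampled.

**Assumption 1 (Lipschitz samples)** The function $F$ is jointly measurable, $F(0,\xi)$ is integrable, and $F(\cdot,\xi)$ is Lipschitz with a constant $L(\xi)$ satisfying $\mathsf E[L(\xi)^2]\le C^2$.

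We set $\nabla F(x,\xi)=0$ on the null set where the gradient does not exist.

**Definition 1 (Smoothed function)** Let $z$ be uniform on $B(0,\varepsilon)$. We define $f_\varepsilon(x):=\mathsf E[f(x+z)]$ and $\Lambda:=\sqrt nC/\varepsilon$.

With $w$ uniform on the unit sphere, we have the standard formulas (Flaxman, Kalai, and McMahan 2005; Lin, Zheng, and Jordan 2022)

$$\nabla f_\varepsilon(x)=\mathsf E[\nabla F(x+z,\xi)]=\frac n\varepsilon\,\mathsf E[f(x+\varepsilon w)\,w].\tag{1}$$

**Assumption 2 (Initial gap)** We have $f_\varepsilon(x_0)-\inf f_\varepsilon\le\Delta$, where $\Delta>0$.

For example, one may take $\Delta=f(x_0)-\inf f+C\varepsilon$.

**Assumption 3 (Samples and matrices)** All random draws are fresh and independent. Each $H_k$ is symmetric and $\mathscr F_k$-measurable, with $\lambda_{\min}\mathbf I\preceq H_k\preceq\lambda_{\max}\mathbf I$ for positive constants $\lambda_{\min},\lambda_{\max}$. We put $\kappa:=\lambda_{\max}/\lambda_{\min}$.

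Yousefian, Nedić, and Shanbhag (2017, Lemma 1) bound $\nabla f_\varepsilon(x)-\nabla f_\varepsilon(y)$ by canceling the common part of two balls. We turn that argument into an estimator by sampling the two remaining crescents. Related devices are weak derivatives (Pflug 1996) and the reweighting of Gaussian samples (Carmon et al. 2023).

**Definition 2 (Difference estimator)** For $x\ne y$, let $e=(x-y)/\|x-y\|$. Draw $v$ uniformly from $B(0,\varepsilon)\cap e^\perp$, draw $t$ uniformly from $[0,1]$, and draw samples $\xi,\xi'$. Put

$$a=\sqrt{\varepsilon^2-\|v\|^2},\qquad b=\min\{2a,\|x-y\|\},\qquad u=x+v+(a-bt)e,$$

$$Y(x,y):=\frac{V_{n-1}\,b}{V_n\,\varepsilon}\big(\nabla F(u,\xi)-\nabla F(x+y-u,\xi')\big).$$

We set $Y(x,x)=0$.

The first scheme inserts $Y$ into the recurs“ive gradient estimate of Nguyen et al. (2017) and Fang et al. (2018). For an integer $q\ge1$, it uses

$$v_k:=\begin{cases}\frac1q\sum_{i=1}^q\nabla F(x_k+z_{k,i},\xi_{k,i}),&\text{if }q\text{ divides }k,\\ v_{k-1}+Y(x_k,x_{k-1}),&\text{otherwise.}\end{cases}\tag{VS-SQN}$$

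The second scheme uses function values only. With $w_k$ uniform on the unit sphere,

$$v_k:=\frac n{2\varepsilon}\big(F(x_k+\varepsilon w_k,\xi_k)-F(x_k-\varepsilon w_k,\xi_k)\big)w_k.\tag{ZS-SQN}$$

This estimator was analyzed by Shamir (2017). For $H_k=\mathbf I$, the scheme is that of Lin, Zheng, and Jordan (2022).

We use the Poincaré and concentration inequalities on the sphere (Ledoux 2001). If $\phi$ is $\ell$-Lipschitz on the unit sphere of $\mathbb R^n$, then

$$\operatorname{Var}\phi(w)\le\frac{\ell^2}{n-1},\qquad \mathbb P\big(|\phi(w)-\mathsf E\phi(w)|\ge t\big)\le2\exp\Big(-\frac{(n-1)t^2}{2\ell^2}\Big).\tag{2}$$

**Lemma 1 (Properties of the smoothed function)** Let Assumption 1 hold.

(a) We have $\mathsf E[Y(x,y)]=\nabla f_\varepsilon(x)-\nabla f_\varepsilon(y)$ and $\mathsf E\|Y(x,y)\|^2\le\Lambda^2\|x-y\|^2$. In particular, $\nabla f_\varepsilon$ is $\Lambda$-Lipschitz.

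(b) If $f$ is continuously differentiable, then $\|\nabla^2f_\varepsilon(x)\|_F\le\Lambda$ for all $x$.

(c) Fix $x\in\mathbb R^n$, $u\in\mathbb R$ and a symmetric matrix $H$. Let $\Theta_u(w):=w^TH\big(\nabla f_\varepsilon(x+uHw)-\nabla f_\varepsilon(x)\big)$. Then

$$\big(\mathsf E[\Theta_u(w)^2]\big)^{1/2}\le\frac{3C\|H\|^2}{\varepsilon}\,|u|.$$

*Proof.* (a) The reflection $u\mapsto x+y-u$ exchanges $B(x,\varepsilon)$ and $B(y,\varepsilon)$. By (1),

$$\nabla f_\varepsilon(x)-\nabla f_\varepsilon(y)=\frac1{V_n\varepsilon^n}\int_{B(x,\varepsilon)\setminus B(y,\varepsilon)}\mathsf E\big[\nabla F(u,\xi)-\nabla F(x+y-u,\xi')\big]\,du.$$

Up to endpoints, the line $s\mapsto x+v+se$ meets the domain of integration for $s\in[a-b,a]$. The vector $v$ ranges over a disc of volume $V_{n-1}\varepsilon^{n-1}$. Fubini's theorem now gives the formula for the mean.

Next, $2V_{n-1}/V_n=n\,\mathsf E|e^Tw|\le\sqrt n$ and $b\le\|x-y\|$. The difference of the two sample gradients has second moment at most $4C^2$. This proves the bound on $\mathsf E\|Y\|^2$.

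(b) Differentiating (1) gives $\nabla^2f_\varepsilon(x)=(n/\varepsilon)\mathsf E[w\nabla f(x+\varepsilon w)^T]$. The coordinates of $\sqrt n\,w$ are orthonormal random variables. Applying Bessel's inequality to each coordinate of $\nabla f(x+\varepsilon w)$ and summing, we obtain

$$\big\|\mathsf E[\sqrt n\,w\,\nabla f(x+\varepsilon w)^T]\big\|_F^2\le\mathsf E\|\nabla f(x+\varepsilon w)\|^2\le C^2.$$

(c) The function $f$ is a uniform limit of smooth $C$-Lipschitz functions. By (1), the gradients of their averages converge uniformly, so we may assume that $f$ is smooth.

On the unit ball, define $\Phi(y):=H(\nabla f_\varepsilon(x+uHy)-\nabla f_\varepsilon(x))$, and put $\mu:=|u|\|H\|^2\Lambda$. By (b), the Jacobian of $\Phi$ has Frobenius norm at most $\mu$. Hence $|\operatorname{div}\Phi|\le\sqrt n\mu$. Since $\Phi(0)=0$, we also have $\|\Phi\|\le\mu$. The divergence theorem gives

$$|\mathsf E[w^T\Phi(w)]|=\frac1{nV_n}\Big|\int_{B(0,1)}\operatorname{div}\Phi\Big|\le\frac\mu{\sqrt n}.$$

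The function $y\mapsto y^T\Phi(y)$ is $2\mu$-Lipschitz on the unit ball. By (2), its variance on the sphere is at most $4\mu^2/(n-1)\le8\mu^2/n$. Thus $\mathsf E[\Theta_u^2]\le9\mu^2/n$, as claimed. □

## 3 CONVERGENCE AND RATE ANALYSIS

In this section, $\hat x$ is drawn uniformly from $x_0,\dots,x_{K-1}$. We bound $\mathsf E\|\nabla f_\varepsilon(\hat x)\|^2$. By Markov's inequality, applying the results with $\tau/2$ in place of $\tau$ solves (SP) with probability at least $3/4$.

**Theorem 1 (Rate with stochastic gradients)** Let Assumptions 1–3 hold. Run (VS-SQN) with

$$q=\Big\lceil\frac{2\kappa C^2}{\tau^2}\Big\rceil,\qquad\gamma=\frac1{2\lambda_{\max}\Lambda\sqrt q},\qquad K=\Big\lceil\frac{8\kappa\Lambda\sqrt q\,\Delta}{\tau^2}\Big\rceil.$$

Then $\mathsf E\|\nabla f_\varepsilon(\hat x)\|^2\le\tau^2$. The number of sample gradients is

$$\mathscr O\Big(\kappa^{3/2}\frac{\sqrt n\,C^2\Delta}{\varepsilon\tau^3}+\kappa\frac{C^2}{\tau^2}\Big).$$

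*Proof.* Put $s_k=x_{k+1}-x_k$, $e_k=v_k-\nabla f_\varepsilon(x_k)$ and $\eta=\gamma\lambda_{\max}$. If $q$ divides $k$, then $\mathsf E\|e_k\|^2\le C^2/q$. Otherwise, Lemma 1(a) gives $\mathsf E\|e_k\|^2\le\mathsf E\|e_{k-1}\|^2+\Lambda^2\mathsf E\|s_{k-1}\|^2$. Therefore

$$\sum_{k<K}\mathsf E\|e_k\|^2\le\frac{KC^2}q+q\Lambda^2\sum_{k<K}\mathsf E\|s_k\|^2.\tag{3}$$

We have $2\nabla f_\varepsilon(x_k)^TH_kv_k=\|\nabla f_\varepsilon(x_k)\|_{H_k}^2+\|v_k\|_{H_k}^2-\|e_k\|_{H_k}^2$ and $\|s_k\|^2\le\gamma\eta\|v_k\|_{H_k}^2$. Since $\nabla f_\varepsilon$ is $\Lambda$-Lipschitz,

$$f_\varepsilon(x_{k+1})\le f_\varepsilon(x_k)-\frac\eta{2\kappa}\|\nabla f_\varepsilon(x_k)\|^2+\frac\eta2\|e_k\|^2+\Big(\frac\Lambda2-\frac1{2\eta}\Big)\|s_k\|^2.$$

Sum over $k$, take expectations and use (3). The coefficient of $\sum_k\mathsf E\|s_k\|^2$ is $\Lambda(\sqrt q/4+1/2-\sqrt q)\le0$. Hence

$$\mathsf E\|\nabla f_\varepsilon(\hat x)\|^2\le\frac{2\kappa\Delta}{\eta K}+\frac{\kappa C^2}q\le\tau^2.$$

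The scheme uses at most $2K+q\lceil K/q\rceil\le3K+q$ gradients. □

This proof needs only the first formula in (1) and the bound $\mathsf E\|\nabla F(x,\xi)\|^2\le C^2$. For continuously differentiable samples, Assumption 1 can therefore be replaced by the gradient bound of Yousefian, Nedić, and Shanbhag (2017).

For (ZS-SQN), the usual argument multiplies $\Lambda$ by $\mathsf E\|v_k\|^2=\mathscr O(nC^2)$ and obtains $n^{3/2}$. We use Lemma 1(c) instead. Some care is needed because the length of the step depends on its direction.

**Lemma 2 (A recursive bound that is linear in $n$)** Under Assumptions 1 and 3, the iterates of (ZS-SQN) satisfy, for every $\gamma>0$,

$$\mathsf E[f_\varepsilon(x_{k+1})\mid\mathscr F_k]\le f_\varepsilon(x_k)-\gamma\lambda_{\min}\|\nabla f_\varepsilon(x_k)\|^2+\frac{34\,nC^3\lambda_{\max}^2}{\varepsilon}\gamma^2.$$

*Proof.* Condition on $\mathscr F_k$ and $\xi_k$, and write $L=L(\xi_k)$. The step is $x_{k+1}=x_k+t(w_k)H_kw_k$, where

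$$t(w)=-\frac{\gamma n}{2\varepsilon}\big(F(x_k+\varepsilon w,\xi_k)-F(x_k-\varepsilon w,\xi_k)\big).$$

Define $\Theta_u$ as in Lemma 1(c), with $x=x_k$ and $H=H_k$. Then

$$f_\varepsilon(x_{k+1})=f_\varepsilon(x_k)-\gamma\nabla f_\varepsilon(x_k)^TH_kv_k+\int_0^{t(w_k)}\Theta_u(w_k)\,du.\tag{4}$$

The integral vanishes if $L=0$. Otherwise, $t$ is odd and $\gamma nL$-Lipschitz, so (2) gives $\mathbb P(|t|\ge|u|)\le2\exp(-u^2/(4n\gamma^2L^2))$. By Fubini's theorem, the Cauchy–Schwarz inequality and Lemma 1(c), the expected absolute value of the integral in (4) is at most

$$\int_{\mathbb R}\mathbb P(|t|\ge|u|)^{1/2}\big(\mathsf E\Theta_u^2\big)^{1/2}du\le\frac{3\sqrt2\,C\lambda_{\max}^2}\varepsilon\int_{\mathbb R}|u|\,e^{-u^2/(8n\gamma^2L^2)}du=\frac{24\sqrt2\,nCL^2\lambda_{\max}^2}\varepsilon\gamma^2.$$

Now average over $\xi_k$. The claim follows from $\mathsf E[L^2]\le C^2$ and from $\mathsf E[v_k\mid\mathscr F_k]=\nabla f_\varepsilon(x_k)$, which holds by (1). □

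**Theorem 2 (Rate with function values)** Let Assumptions 1–3 hold. Run (ZS-SQN) with

$$\gamma=\frac{\lambda_{\min}\,\varepsilon\tau^2}{68\,nC^3\lambda_{\max}^2},\qquad K=\Big\lceil136\,\kappa^2\,\frac{nC^3\Delta}{\varepsilon\tau^4}\Big\rceil.$$

Then $\mathsf E\|\nabla f_\varepsilon(\hat x)\|^2\le\tau^2$. The scheme uses $K$ samples and two function values per sample.

*Proof.* Summing the inequality of Lemma 2 gives

$$\mathsf E\|\nabla f_\varepsilon(\hat x)\|^2\le\frac\Delta{\gamma\lambda_{\min}K}+\frac{34\,nC^3\lambda_{\max}^2\gamma}{\varepsilon\lambda_{\min}}.$$

Each term is at most $\tau^2/2$. □

## 4 LOWER BOUND ANALYSIS

We first construct a normalized function $g$. We then show that its averages have no approximately stationary point outside one small set, and that this set is hard to find.

Fix an integer $h\ge1$ and dimensions $m_1,\dots,m_h$. A point of $\mathbb R^d$, with $d=2\sum_\ell m_\ell$, consists of two *registers* $y_{\ell,1},y_{\ell,2}\in\mathbb R^{m_\ell}$ at each *level* $\ell=1,\dots,h$. Put

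$$r_\ell=2^\ell/\ell^2,\qquad M_0=0,\qquad M_\ell=2M_{\ell-1}+6r_\ell.$$

Then $r_\ell\ge8/9$, $r_{\ell+1}\le2r_\ell$, and $M_\ell=6\cdot2^\ell\sum_{j\le\ell}j^{-2}\le10\cdot2^\ell$.

**Definition 3 (Blocks)** A block $b$ carries two functions, $G_b$ and $I_b$. The block of level $0$ has $G_b=0$ and $I_b=1$. A block of level $\ell\ge1$ consists of two blocks $b_1,b_2$ of level $\ell-1$ and two *targets* $p_1,p_2\in\mathbb R^{m_\ell}$ of norm at most $r=r_\ell$. For $i=1,2$, put

$$s_i=\|y_{\ell,i}-p_i\|,\qquad\beta_i=s_i-\|y_{\ell,i}\|-r,\qquad\psi_i=(r-5s_i)_+,\qquad\chi_i=\min\{1,(2-20s_i/r)_+\}.$$

Define $I_b:=\chi_1\chi_2$ and

$$G_b:=(1-\chi_1)\big[G_{b_1}+I_{b_1}\beta_1\big]+\chi_1\big[G_{b_2}+I_{b_2}\beta_2-\psi_2-M_{\ell-1}-2r\big]-\psi_1.\tag{5}$$

A point *completes* $b$ if $s_1<r/25$ and $s_2<r/25$. Every point completes the block of level $0$.

Given a block of level $h$, called the *root*, we set

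$$g:=G_{\rm root}+W,\qquad W:=\sum_{\ell=1}^h\big(\|y_{\ell,1}\|+\|y_{\ell,2}\|\big).$$

The intended descent path is as follows. Completing $b_1$ switches on $\beta_1$, which draws the first register to $p_1$. This switches on $\chi_1$ and replaces $b_1$ by a fresh block $b_2$ *on the same registers*. Completing $b_2$ then draws the second register to $p_2$. Each level thus doubles the number of level-1 targets to be visited, while adding only two registers.

Note that $\beta_i\in[-2r,0]$ and $\psi_i\in[0,r]$. Also, $\chi_i=1$ for $s_i\le r/20$ and $\chi_i=0$ for $s_i\ge r/10$. Induction on (5) gives

$$-M_\ell\le G_b\le0,\tag{6}$$

and shows that the second bracket in (5) never exceeds the first.

We split $g$ by levels. Write (5) as $G_b=(1-\chi_1)G_{b_1}+\chi_1G_{b_2}+U_b$, where

$$U_b=(1-\chi_1)I_{b_1}\beta_1-\psi_1+\chi_1\big(I_{b_2}\beta_2-\psi_2-M_{\ell-1}-2r\big).\tag{7}$$

Put $G_b^\ell=U_b$ if $b$ has level $\ell$. If $b$ has a higher level, put

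$$G_b^\ell=(1-\chi_1)G_{b_1}^\ell+\chi_1G_{b_2}^\ell.\tag{8}$$

Then $g=\sum_{\ell=1}^hg_\ell$, where $g_\ell:=G_{\rm root}^\ell+\|y_{\ell,1}\|+\|y_{\ell,2}\|$.

**Lemma 3 (Lipschitz constants)** There is an absolute constant $c_1$ such that $g_\ell$ is $c_1\ell^2$-Lipschitz. Moreover, $g_\ell$ does not depend on the registers of levels below $\ell-1$.

*Proof.* Let $b$ have level $\ell$. The functions $\chi_i$, $\beta_i$ and $\psi_i$ have Lipschitz constants at most $20/r_\ell$, $2$ and $5$. The function $I_{b_i}$ is constant if $\ell=1$. Otherwise, it depends only on the registers of level $\ell-1$ and is $(40/r_{\ell-1})$-Lipschitz. Since $M_\ell/r_\ell\le10\ell^2$ and $r_\ell\le2r_{\ell-1}$, the function $U_b$ is $c\ell^2$-Lipschitz.

The values of $U_b$ lie in $[-M_\ell,0]$, and (8) preserves this range. Applying (8) at level $j>\ell$ therefore increases the larger of the two Lipschitz constants by at most $20M_\ell/r_j\le200j^22^{\ell-j}$. These increments sum to $\mathscr O(\ell^2)$. The second claim follows from (7) and (8). □

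Call $z\in\mathbb R^d$ *small at level $\ell$* if its component in the two registers of that level has norm at most $r_\ell/200$. Every $z$ is small at level $0$.

**Lemma 4 (Absence of other stationary points)**

(a) Suppose that $x$ does not complete a block $b$ of level $\ell$. Then there are $j\in\{1,\dots,\ell\}$ and a unit vector $v$ in one register of level $j$ with the following property. For almost every $z$ that is small at levels $j-1,\dots,\ell$,

$$\partial_v(G_b+W)(x+z)\le-0.9,\qquad\partial_vI_b(x+z)\ge0.$$

(b) There is an absolute constant $\sigma\in(0,1/225]$ with the following property. Let $m_\ell=\ell+1$, and let $Z$ have a density and satisfy $\mathsf E[ZZ^T]\preceq3\sigma^2\mathbf I$. If $x$ does not complete the root, then $\|\mathsf E[\nabla g(x+Z)]\|\ge0.8$.

*Proof.* (a) We use induction on $\ell$; the claim is vacuous for $\ell=0$. Let $i$ be the first index with $s_i(x)\ge r/25$. Let $u$ be the unit vector in register $(\ell,i)$ that points from the corresponding component of $x$ to $p_i$. Take $z$ small at level $\ell$, and evaluate all derivatives at $x+z$.

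If $i=2$, then $s_1(x+z)<r/20$, so $\chi_1=1$ near $x+z$. In either case, the component of $z$ in register $(\ell,i)$ has norm at most $s_i(x)/8$. Hence $\partial_us_i\le-0.9$, and $\partial_u\chi_i$, $\partial_u\psi_i$ and $\partial_uI_b$ are nonnegative.

Put $\theta=(1-\chi_1)I_{b_1}$ if $i=1$, and $\theta=I_{b_2}$ if $i=2$. In the derivative of (5), the term containing $\partial_u\chi_1$ is nonpositive by the ordering of the two brackets. Therefore

$$\partial_u(G_b+W)\le\theta\,\partial_us_i+(1-\theta)\,\partial_u\|y_{\ell,i}\|-\partial_u\psi_i,\qquad\theta\in[0,1].\tag{9}$$

*Case 1: $s_i(x)<3r/20$.* Then $s_i(x+z)<r/5$ and $\partial_u\psi_i\ge4.5$. The right side of (9) is at most $-3.5$. Take $j=\ell$ and $v=u$.

*Case 2: $s_i(x)\ge3r/20$ and $x$ completes $b_i$.* Then $\chi_i=0$ near $x+z$. If $z$ is also small at level $\ell-1$, then $I_{b_i}(x+z)=1$. Thus $\theta=1$, and the right side of (9) is at most $-0.9$. Again take $j=\ell$ and $v=u$.

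*Case 3: $s_i(x)\ge3r/20$ and $x$ does not complete $b_i$.* Take $j$ and $v$ from the induction hypothesis for $b_i$. Near $x+z$, the function $G_b$ equals $G_{b_i}+I_{b_i}\beta_i$ plus a function of the level-$\ell$ registers alone. Since $\beta_i\le0$ and $\partial_vI_{b_i}\ge0$, we have $\partial_vG_b\le\partial_vG_{b_i}$. Also $\partial_vI_b=0$. This proves (a).

(b) Take $j$ and $v$ from (a) for the root. By Markov's inequality, the probability that $Z$ fails to be small at some level $\ell\ge j-1$ is at most

$$\sum_{\ell\ge\max\{j-1,1\}}6(\ell+1)\sigma^2(200/r_\ell)^2\le c\sigma^2j^54^{-j}.$$

By Lemma 3, $|\partial_vg|\le c_1(j+1)^3$ almost everywhere. Hence $\mathsf E[\partial_vg(x+Z)]\le-0.9+c\sigma^2j^84^{-j}$. For a sufficiently small absolute $\sigma$, this is at most $-0.8$ for every $j$. □

We keep this $\sigma$ from now on. Next we add noise. Let $\xi$ be uniform on $[0,1]$, fix $\alpha\in(0,1]$, and put

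$$\alpha_\ell:=\min\{1,\alpha\ell^8\},\qquad g(x,\xi):=\sum_{\ell=1}^h\frac{\mathbf 1\{\xi\le\alpha_\ell\}}{\alpha_\ell}\,g_\ell(x).$$

Then $\mathsf E[g(x,\xi)]=g(x)$. By Lemma 3 and Minkowski's inequality, the Lipschitz constant of $g(\cdot,\xi)$ has root mean square at most

$$\sum_{\ell=1}^hc_1\ell^2\alpha_\ell^{-1/2}\le c_1\big(h^3+2\alpha^{-1/2}\big).\tag{10}$$

**Lemma 5 (Bound on progress)** Let $m_\ell=\ell+1$. Draw all targets independently, those of level $\ell$ uniformly from $B(0,r_\ell)$. Suppose that a randomized method makes $N$ calls. In each call it names two points, and receives a fresh $\xi$ together with the restriction of $g(\cdot,\xi)$ to the balls of radius $2\sigma$ around them. Then its output completes the root with probability at most $c(N\alpha+1)2^{-h}$.

*Proof.* We describe a procedure that discloses at least as much as the oracle does, and then bound its progress.

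*Step 1: the procedure.* Order the targets of each block recursively: those of $b_1$, then $p_1$, then those of $b_2$, then $p_2$. At each time, an initial segment of this list is *published*. Whenever the first unpublished target has level at least $2$, we publish it immediately.

Until the list is exhausted, the first unpublished target thus has level $1$. At each level, exactly one block contains it, and we call that block *current*. The first unpublished one among the current block's own targets $p_1,p_2$ is the *exposed* target of that level. If it is $p_i$ and the level is at least $2$, then $b_i$ is the current block one level below.

To *test* an exposed target $p_i$ of level $\ell$ at $x$ is to disclose whether $s_i(x)\le r_\ell/4$. If so, the test is positive. A point $x$ with sample $\xi$ is processed as follows.

1. In one round, test the exposed target of every level $\ell$ with $\xi\le\alpha_{\ell+1}$.
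2. If some test is positive, publish the targets with positive tests and all earlier targets. Then start a new round, unless the list is exhausted.
3. After a round with no positive test, publish the exposed target of level $1$ if $\xi\le\alpha_1$.

*Step 2: the disclosures determine the answer.* This is clear if the list is exhausted. Otherwise, consider the last round, and work on $B(x,2\sigma)$. Since $2\sigma<r_\ell/20$, a negative test of $p_i$ gives $\chi_i=\psi_i=0$ on this ball. In particular, $I_b=0$ for the current block of that level.

If $i=1$, every term of (7) or (8) that involves $b_2$ or $p_2$ has the factor $\chi_1=0$. If $i=2$, then $p_1$ and all targets of $b_1$ are published. The only remaining occurrence of $p_i$ is in $I_{b_i}\beta_i$, and this product vanishes if the test one level below is negative.

If $g_\ell$ occurs in $g(\cdot,\xi)$, then $\xi\le\alpha_\ell$, so all levels from $\max\{\ell-1,1\}$ to $h$ were tested. Following (8) down from the root, we see that for $\ell\ge2$ the published targets determine $g_\ell$ on the ball. For $\ell=1$ we need, in addition, only the function $s_i$ of the exposed target of level $1$. Item 3 supplies it.

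*Step 3: positive tests are rare.* Each disclosure concerns individual targets chosen from the preceding record. Given that record, the samples drawn so far and the method's random seed, an unpublished target is therefore uniform on its ball minus the balls already tested for it.

Fix a target of level $\ell$, and let $\nu$ be the number of times it is tested. A tested ball has relative volume at most $\omega=4^{-m_\ell}$. Each of the first $1/(2\omega)$ tests is thus positive with conditional probability at most $2\omega$. A later positive test requires $\nu>1/(2\omega)$, which has probability at most $2\omega\,\mathsf E\nu$. So the target ever tests positive with probability at most $4\omega\,\mathsf E\nu$.

Let $N_\ell$ and $S_\ell$ count the tests and the positive tests at level $\ell$. Summing over targets gives

$$\mathsf ES_\ell\le4^{1-m_\ell}\,\mathsf EN_\ell=4^{-\ell}\,\mathsf EN_\ell.\tag{11}$$

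*Step 4: counting.* We process the output as one more point, with $\xi=0$, and include it in the counts. For $\ell\ge0$, let $Q_\ell$ count the processed points with $\xi\le\alpha_{\ell+1}$. Then $\mathsf EQ_\ell\le(2N\alpha+1)(\ell+1)^8$.

Put $S=\sum_\ell S_\ell$. Every repeated round follows a positive test, so $N_\ell\le Q_\ell+S$. Summing (11) and using $\sum_{\ell\ge1}4^{-\ell}=1/3$ gives $\mathsf ES\le c(N\alpha+1)$. Hence

$$\mathsf ES_\ell\le c(N\alpha+1)(\ell+1)^84^{-\ell}.$$

A positive test at level $\ell$ publishes at most $2^\ell$ targets of level $1$. The expected number of published targets of level $1$ is therefore at most

$$\mathsf EQ_0+\sum_\ell2^\ell\,\mathsf ES_\ell\le c(N\alpha+1).\tag{12}$$

If the output completes the root, then every test at level $h$ at the output is positive. All $2^h$ targets of level $1$ are then published. Markov's inequality finishes the proof. □

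We can now state the main lower bound. In the *local oracle model*, a call names two points. It returns a fresh sample $\xi$ and the restriction of $F(\cdot,\xi)$ to the balls of radius $\varepsilon/\sqrt n$ around those points. This includes values, derivatives of all orders, and the same-sample secant pairs used in stochastic BFGS updates.

**Theorem 3 (Lower bound for every smoothing distribution)** There are absolute constants $c_0,c>0$ with the following property. Put $T=\sqrt n\Delta/(\varepsilon\tau)$, and suppose that

$$T\ge c_0,\qquad n\ge c_0\ln^2T,\qquad C/\tau\ge c_0\ln^3T.\tag{13}$$

Let $z$ have any fixed distribution on $\mathbb R^n$ with $\mathsf E\|z\|^2\le\varepsilon^2$, and define $f_\varepsilon(x)=\mathsf E[f(x+z)]$ using this distribution. Consider any randomized method that makes

$$N\le c\,\frac{\sqrt n\,C^2\Delta}{\varepsilon\tau^3}$$

calls to the local oracle. Then there is a problem with infinitely differentiable samples, satisfying Assumptions 1 and 2 and $f(x_0)-\inf f\le\Delta$, on which the method solves (SP) with probability at most $1/4$.

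If $N\le cT$, the problem can be chosen without noise, that is, with $F(\cdot,\xi)=f$.

*Proof.* By translation, take $x_0=0$. Put $\rho=\varepsilon/(\sigma\sqrt n)$, and let $h$ be the largest integer with $22\tau\rho2^h\le\Delta$. Then $\sigma T/44<2^h\le\sigma T/22$. Take $m_\ell=\ell+1$. For large $c_0$, condition (13) gives $h\ge1$ and $d=h^2+3h\le n/2$.

The matrix $\mathsf E[zz^T]$ has trace at most $\varepsilon^2$, so at least $n/2$ of its eigenvalues are at most $2\varepsilon^2/n$. Let the rows of $P\in\mathbb R^{d\times n}$ be orthonormal eigenvectors for $d$ of these eigenvalues. Let $z'$ be independent of $z$, with a smooth symmetric density supported in $B(0,\sigma)\subset\mathbb R^d$. Define

$$F(x,\xi):=2\tau\rho\,\mathsf E_{z'}\big[g(Px/\rho+z',\xi)\big],\qquad\alpha:=(8c_1\tau/C)^2.$$

The samples are infinitely differentiable, and $\alpha\le1$ by (13). By (10) and (13), their root mean square Lipschitz constant is at most $2c_1\tau h^3+C/2\le C$. Thus Assumption 1 holds.

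The vector $Z=Pz/\rho+z'$ has a density and satisfies $\mathsf E[ZZ^T]\preceq3\sigma^2\mathbf I$. Moreover, $f_\varepsilon(x)=2\tau\rho\,\mathsf E[g(Px/\rho+Z)]$. By (6), we have $-10\cdot2^h\le g\le W$. Also

$$\mathsf E[W(Z)]\le2\sigma\sum_{\ell\le h}\sqrt{3(\ell+1)}\le2^h.$$

Hence $f_\varepsilon(0)-\inf f_\varepsilon\le22\tau\rho2^h\le\Delta$. The same argument with $z'$ in place of $Z$ bounds the gap of $f$.

By Lemma 4(b), $\|\nabla f_\varepsilon(x)\|\ge1.6\tau$ unless $Px/\rho$ completes the root. The restriction of $F(\cdot,\xi)$ to $B(x,\varepsilon/\sqrt n)$ is determined by that of $g(\cdot,\xi)$ to $B(Px/\rho,2\sigma)$. So Lemma 5 applies: for random targets, the success probability is at most an absolute constant times $(N\alpha+1)/T$.

This is at most $1/4$ when $c_0$ is large and $N$ is at most a small multiple of $TC^2/\tau^2$. Some fixed choice of targets then satisfies the same bound. For the last claim, take $\alpha=1$. Then $F(\cdot,\xi)=f$, with Lipschitz constant at most $2c_1\tau h^3\le C$. □

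Under (13), the first term in the bound of Theorem 1 dominates the second. Taking $H_k=\mathbf I$ gives the following conclusion.

**Corollary 1 (Complexity with stochastic gradients)** Let (13) hold, and let $z$ be uniform on $B(0,\varepsilon)$. Over problems satisfying Assumptions 1 and 2, the minimax number of stochastic gradients needed to solve (SP) with probability at least $3/4$ is $\Theta(\sqrt nC^2\Delta/(\varepsilon\tau^3))$.

The construction also shows that the factor $n$ in Theorem 2 is necessary. Joint lower bounds in dimension and accuracy for zeroth-order nonconvex optimization have been developed by Zhang et al. (2026) and Xia and Yuan (2026). We claim no novelty for the order of the next bound, and include it so that both sides are proved in one model.

**Theorem 4 (Lower bound with function values)** There are absolute constants $c_0,c>0$ with the following property. Let $z$ be uniform on $B(0,\varepsilon)$, and let (13) hold with $T$ replaced by $T_0=\Delta/(\varepsilon\tau)$. Suppose that each call returns the values of $F(\cdot,\xi)$ at two points for a fresh $\xi$. For any randomized method making $N\le c\,nC^2\Delta/(\varepsilon\tau^3)$ calls, there is a problem satisfying Assumptions 1 and 2 on which it solves (SP) with probability at most $1/4$.

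*Proof.* Put $\rho=\varepsilon/\sigma$, and define $h$ and $\alpha$ as in the preceding proof. Now $2^h$ is of order $T_0$. Take $m_1=\lfloor n/4\rfloor$, and $m_\ell=\ell+1+\lceil\log_4n\rceil$ for $\ell\ge2$. For large $c_0$, we have $d\le n$. Let $P$ select $d$ coordinates, and put $F(x,\xi)=2\tau\rho\,g(Px/\rho,\xi)$.

The vector $Z=Pz/\rho$ has a density and norm at most $\sigma$. It is therefore small at every level, and $W(Z)\le2h\sigma\le2^h$. Assumptions 1 and 2 follow as before. By Lemma 4(a), if $x$ solves (SP), then $Px/\rho$ completes the root.

We change the proof of Lemma 5 in three ways. Targets of level $1$ are drawn uniformly from the *sphere* of radius $r_1$. A test at level $1$ also discloses $y_{1,i}^Tp_i$, and hence the value of $s_i$. Item 3 of the procedure is omitted. By Step 2, the disclosures still determine the function values.

Fix a target $p$ of level $1$, and condition on all other randomness. This determines whether $p$ is ever tested, and its tests form an adaptive sequence of linear measurements. If one of the first $k=\lfloor m_1/2\rfloor$ tests is positive, then $p$ lies within $r_1/4$ of the span of their measurement vectors.

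Orthonormalize these vectors in order, and add further ones if needed to reach $k$. By rotational invariance, the squared norm of the projection of $p/r_1$ onto their span has the same law as for a fixed $k$-dimensional subspace. This is the beta distribution with parameters $k/2$ and $(m_1-k)/2$. It has mean at most $1/2$ and variance at most $1/(2m_1)$. By Chebyshev's inequality, it reaches $15/16$ with probability at most $3/m_1$.

A later positive test requires more than $m_1/2$ tests of $p$. As in Step 3, we obtain $\mathsf ES_1\le(5/m_1)\mathsf EN_1$. For $\ell\ge2$, the inequality $\mathsf ES_\ell\le4^{1-m_\ell}\mathsf EN_\ell$ remains valid. Thus

$$\mathsf ES_\ell\le\frac cn\,4^{-\ell}\,\mathsf EN_\ell\qquad\text{for all }\ell.$$

Since $n\ge c_0$, Step 4 applies with this extra factor $1/n$ and without the term $\mathsf EQ_0$ in (12). The success probability is at most an absolute constant times $(N\alpha+1)/(nT_0)$, which proves the theorem. □

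## 5 CONCLUDING REMARKS

We have examined the cost of finding an approximately stationary point of a locally smoothed Lipschitz objective. With stochastic gradients, and in the range (13), the cost is $\Theta(\sqrt nC^2\Delta/(\varepsilon\tau^3))$. A variance-reduced form of (S-SQN) attains it. Neither higher derivatives nor another fixed smoothing distribution of the same second moment can lower it. With function values, the classical two-point scheme already has a cost linear in $n$, as do its well-conditioned quasi-Newton variants.

Three questions remain open. Our upper and lower bounds for function values differ by a factor of order $C/\tau$. For noiseless gradients, Theorem 3 establishes the factor $\sqrt n$ but does not determine the dependence on $\tau$. Finally, our lower bounds do not cover parameters for which $n$ or $C/\tau$ falls below the logarithmic thresholds in (13).

## REFERENCES

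Arjevani, Y., Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth. 2023. "Lower Bounds for Non-Convex Stochastic Optimization". *Mathematical Programming* 199:165–214.

Carmon, Y., J. C. Duchi, O. Hinder, and A. Sidford. 2020. "Lower Bounds for Finding Stationary Points I". *Mathematical Programming* 184:71–120.

Carmon, Y., A. Jambulapati, Y. Jin, Y. T. Lee, D. Liu, A. Sidford, and K. Tian. 2023. "ReSQueing Parallel and Private Stochastic Convex Optimization". In *IEEE Symposium on Foundations of Computer Science*.

Chen, L., J. Xu, and L. Luo. 2023. "Faster Gradient-Free Algorithms for Nonsmooth Nonconvex Stochastic Optimization". In *International Conference on Machine Learning*.

Cutkosky, A., H. Mehta, and F. Orabona. 2023. "Optimal Stochastic Non-smooth Non-convex Optimization through Online-to-Non-convex Conversion". In *International Conference on Machine Learning*.

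Fang, C., C. J. Li, Z. Lin, and T. Zhang. 2018. "SPIDER: Near-Optimal Non-Convex Optimization via Stochastic Path-Integrated Differential Estimator". In *Advances in Neural Information Processing Systems* 31.

Flaxman, A. D., A. T. Kalai, and H. B. McMahan. 2005. "Online Convex Optimization in the Bandit Setting: Gradient Descent without a Gradient". In *ACM-SIAM Symposium on Discrete Algorithms*.

Kornowski, G. 2026. "The Complexity of Finding Stationary Points in Nonsmooth Nonconvex Optimization". arXiv:2609.17780.

Kornowski, G., and O. Shamir. 2022. "Oracle Complexity in Nonsmooth Nonconvex Optimization". *Journal of Machine Learning Research* 23.

Kornowski, G., and O. Shamir. 2024. "An Algorithm with Optimal Dimension-Dependence for Zero-Order Nonsmooth Nonconvex Stochastic Optimization". *Journal of Machine Learning Research* 25.

Ledoux, M. 2001. *The Concentration of Measure Phenomenon*. Providence: American Mathematical Society.

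Lin, T., Z. Zheng, and M. I. Jordan. 2022. "Gradient-Free Methods for Deterministic and Stochastic Nonsmooth Nonconvex Optimization". In *Advances in Neural Information Processing Systems* 35.

Marrinan, L., U. V. Shanbhag, and F. Yousefian. 2024. "Zeroth-Order Gradient and Quasi-Newton Methods for Nonsmooth Nonconvex Stochastic Optimization". arXiv preprint.

Nesterov, Y., and V. Spokoiny. 2017. "Random Gradient-Free Minimization of Convex Functions". *Foundations of Computational Mathematics* 17:527–566.

Nguyen, L. M., J. Liu, K. Scheinberg, and M. Takáč. 2017. "SARAH: A Novel Method for Machine Learning Problems Using Stochastic Recursive Gradient". In *International Conference on Machine Learning*.

Pflug, G. C. 1996. *Optimization of Stochastic Models: The Interface Between Simulation and Optimization*. Boston: Kluwer.

Shamir, O. 2017. "An Optimal Algorithm for Bandit and Zero-Order Convex Optimization with Two-Point Feedback". *Journal of Machine Learning Research* 18.

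Vavasis, S. A. 1993. "Black-Box Complexity of Local Minimization". *SIAM Journal on Optimization* 3 (1): 60–80.

Xia, Y., and X.-T. Yuan. 2026. "On Global Joint Lower Bounds in Zeroth-Order Nonconvex Optimization". arXiv:2610.19652.

Yousefian, F., A. Nedić, and U. V. Shanbhag. 2017. "A Smoothing Stochastic Quasi-Newton Method for Non-Lipschitzian Stochastic Optimization Problems". In *Proceedings of the 2017 Winter Simulation Conference*.

Yue, P., L. Yang, C. Fang, and Z. Lin. 2023. "Zeroth-Order Optimization with Weak Dimension Dependency". In *Conference on Learning Theory*.

Zhang, H., W. Wu, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, and Z. Lin. 2026. "Joint Lower Bounds for Zeroth-Order Nonconvex Optimization on Euclidean Balls". arXiv:2610.00275.
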